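# A Larger Penalty Parameter Can Slow Down the Augmented Lagrangian Algorithm in Nonlinear Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the augmented Lagrangian algorithm, run with exact minimization and a fixed penalty parameter $\tau$, can always be accelerated by choosing $\tau$ larger. For each $N\ge1$ we construct a nonconvex semidefinite program with polynomial data, Robinson's constraint qualification and nonunique multipliers on which the convergence ratio is $1-\Theta(\tau^{-N})$ instead of $O(\tau^{-1})$. This happens for all large $\tau$ from one open set of initial multipliers, although every run converges to a multiplier satisfying strict complementarity and the second order sufficient condition. We also show that, for large $\tau$, convergence to such a multiplier is always R-linear for $C^3$ data, but can be sublinear for data with locally Lipschitz second derivatives.

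**Key words:** semidefinite programming, augmented Lagrangian, penalty parameter, lower bound.

## 1 Introduction

A familiar property of the augmented Lagrangian algorithm in nonlinear programming is that its linear convergence ratio is $O(1/\tau)$, where $\tau$ is the penalty parameter [1]. A large $\tau$ makes the subproblems harder, but it is expected to reduce their number. We examine this expectation for the problem

$$\min_{x\in\mathbf R^n} f(x)\quad\text{s.t.}\quad C(x)\succeq0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$ and $C:\mathbf R^n\to\mathcal S^m$ are of class $C^2$. Its augmented Lagrangian is

$$F(x,U,\tau)=f(x)+\frac1{2\tau}\Big(\|[U-\tau C(x)]_+\|^2-\|U\|^2\Big). \tag{1.2}$$

Sun, Zhang and Wu [13] studied (1.2) under Robinson's constraint qualification, strict complementarity and a second order condition at a multiplier $U^*$. With a further bounded inverse hypothesis, their Theorem 11 gives the ratio $c/\tau$ near $U^*$. They add a referee's observation that the rate can therefore be adjusted at will through $\tau$, the possible cost being a smaller domain of convergence.

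The hypotheses have since been weakened considerably. Sun, Sun and Zhang [12] obtained the ratio $c/\tau$ without strict complementarity, under nondegeneracy and the strong second order condition. Kanzow and Steck [9] used the ordinary second order condition and the strict Robinson condition. Nonunique multipliers were admitted by Fernández and Solodov [4] and by Izmailov, Kurennoy and Solodov [7] in nonlinear programming, and by Wang and Ding [14] and Hang and Sarabi [5] for problems that include (1.1). In these results the multiplier is unique, or the algorithm starts near a suitable multiplier. Closest to our subject are Izmailov [6] and Izmailov and Uskov [8], who studied the limits of dual trajectories and the effect of critical multipliers on the rate. We know of no earlier example in which, with the problem and the starting point fixed, the ratio tends to one as $\tau\to\infty$.

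Here we construct such examples. Call a multiplier *regular* if it satisfies the strict complementarity and second order assumptions of [13]. Our results concern exact minimization, with $\tau$ fixed during a run.

1. For every $N\ge1$ there is a polynomial problem with $n=6$ and $m=3$, satisfying Assumptions (i)–(iv) of [13], with the following property. From an open set of initial multipliers containing all multiples of the identity, and for all large $\tau$, the algorithm converges to a regular multiplier with ratio $1-\Theta(\tau^{-N})$. With $C^\infty$ data the ratio can approach one faster than any prescribed rate.
2. On the same polynomial problem and from the same start, accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ iterations with one fixed large penalty parameter, and at least $c\,\epsilon^{-N/(N+2)}$ iterations with a larger one that depends on $\epsilon$.
3. For $C^3$ data and large $\tau$, convergence to a regular multiplier is always R-linear. For data with locally Lipschitz second derivatives it can be sublinear for every large $\tau$.

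The examples have nonunique multipliers and do not start near a regular one, so they are consistent with the local theorems above. They show that regularity of the limit cannot replace the hypothesis on the starting point.

To describe the mechanism, let $\bar\tau(U)$ be the threshold above which $\nabla^2_{xx}F(x^*,U,\tau)$ is positive definite. For equality constraints and $\bar\tau>0$, the linearized multiplier iteration has the eigenvalue $-\bar\tau/(\tau-\bar\tau)$; see Bertsekas [1, Section 2.2]. In our examples the algorithm selects a limit whose threshold is almost, or exactly, $\tau/2$, whatever large $\tau$ is chosen. This resembles the "edge of stability" of gradient descent [2]. In particular, an oscillation that drives a stabilizing drift, as in (3.4) below, is known from that literature [3, 11].

Throughout, $\mathcal S^m$ is the space of symmetric matrices with inner product $A\bullet B=\mathrm{Tr}(AB)$ and Frobenius norm $\|\cdot\|$. The projection onto the positive semidefinite cone is $[\cdot]_+$, and $|\cdot|$ is the Euclidean norm of a vector. We write

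$$U^\circ=U-\frac{\mathrm{Tr}\,U}{m}I,\qquad \Omega(R)=\{U\in\mathcal S^m:\|U^\circ\|<R\}.$$

Section 2 states the assumptions, introduces the problems and analyzes one subproblem. Section 3 proves results 1 and 2, and Section 4 proves result 3.

## 2 Properties of $F(x,U,\tau)$ for a class of problems

### 2.1 Basic assumptions

Let $L(x,U)=f(x)-U\bullet C(x)$. A multiplier at a feasible point $x^*$ is a matrix $U\succeq0$ with $\nabla_xL(x^*,U)=0$ and $UC(x^*)=0$. The assumptions of [13] are the following.

(i) $x^*$ is a local minimum of (1.1).

(ii) $C(x^*)+\nabla C(x^*)v\succ0$ for some $v\in\mathbf R^n$.

(iii) A multiplier $U^*$ satisfies $\operatorname{rank}U^*+\operatorname{rank}C(x^*)=m$.

(iv) $\nabla^2_{xx}L(x^*,U^*)$ is positive definite on $\mathcal C(x^*)=\{v:E^T[\nabla C(x^*)v]E=0\}$, where the columns of $E$ form a basis of $\ker C(x^*)$.

Thus a multiplier is regular if it satisfies (iii) and (iv) in place of $U^*$.

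### 2.2 Reduction of the subproblem

Let $J_1,\dots,J_l\in\mathcal S^m$ be orthonormal matrices of trace zero, and let $\bar\ell\in\mathbf R^l$ satisfy $|\bar\ell|\le2$. Our problems have the variable $x=(t,y)$, with $t\in\mathbf R$, and the data

$$f(x)=20mt+h(y)+\langle\bar\ell,b(y)\rangle,\qquad C(x)=tI-\sum_{i=1}^l b_i(y)J_i. \tag{2.1}$$

Denote the first coordinate of $y$ by $s$. We require that

- $h(0)=0$, $\nabla h(0)=0$ and $h\ge-|b|$;
- $b(y)=0$ exactly when $y=0$, and $|b(y)|\to\infty$ as $|y|\to\infty$;
- $\nabla b(0)y=(s,0,\dots,0)$.

Define

$$\ell(U)=\bar\ell+(U\bullet J_i)_{i=1}^l,\qquad G(y,\ell)=h(y)+\langle\ell,b(y)\rangle+\frac\tau2|b(y)|^2 .$$

**Lemma 1** *The point $x^*=0$ is the unique global minimum of the problem with data (2.1), and (ii) holds. A matrix $U\succ0$ of trace $20m$ is a regular multiplier if and only if $\ell_1(U)=0$ and the Hessian of $h+\langle\ell(U),b\rangle$ at $0$ is positive definite on $\{s=0\}$.*

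**Proof.** The matrix $20I+\sum v_iJ_i$ is positive semidefinite for $|v|\le20$. Taking its inner product with a feasible $C(x)$ gives $20mt\ge20|b(y)|$. Hence $f(x)\ge17|b(y)|$ on the feasible set, and $f(x)=0$ there only at $x=0$. The direction of $t$ verifies (ii). Finally, $C(0)=0$, $\mathcal C(0)=\{t=s=0\}$, and $L(x,U)=h+\langle\ell(U),b\rangle$ when $\mathrm{Tr}\,U=20m$. □

**Lemma 2** *Suppose that $|\ell(U)|\le3$ and $\|U^\circ\|\le6$. Then $F(\cdot,U,\tau)$ attains its minimum. Its minimizers are the points $x=(t,y)$ such that $t=(\mathrm{Tr}\,U-20m)/(m\tau)$ and $y$ minimizes $G(\cdot,\ell(U))$. At each of them,*

$$\tau|b(y)|\le10,\qquad [U-\tau C(x)]_+=20I+U^\circ+\tau\sum_i b_i(y)J_i\succ0. \tag{2.2}$$

**Proof.** We have

$$F(x,U,\tau)=\max_{V\succeq0}\Big\{L(x,V)-\frac1{2\tau}\|V-U\|^2\Big\},$$

with the unique maximizer $[U-\tau C(x)]_+$. Put $\ell=\ell(U)$ and $c_0=(\mathrm{Tr}\,U-20m)^2/(2m\tau)$. For $|v|\le10$ the matrix $V=20I+U^\circ+\sum v_iJ_i$ is positive definite, and so

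$$F(x,U,\tau)+c_0\ge h(y)+\langle\ell+v,b(y)\rangle-\frac{|v|^2}{2\tau}.$$

If $\tau|b|>10$, the choice $v=10b/|b|$ gives $F+c_0>|b|$. In this case also $G(y,\ell)>|b|$.

If $\tau|b|\le10$, the choice $v=\tau b$ gives $F+c_0\ge G(y,\ell)$. Since $V\succ0$, equality holds exactly when $V=U-\tau C(x)$, that is, for the stated value of $t$.

The lemma follows because $G(0,\ell)=0$ and the set $\{y:\tau|b(y)|\le10\}$ is compact. □

**Remark 3** Let $U^0\in\Omega(1/2)$, let $x^k=(t_k,y^k)$ minimize $F(\cdot,U^k,\tau)$, and put $U^{k+1}=[U^k-\tau C(x^k)]_+$. The update (2.2) preserves the component of $U^k$ orthogonal to $I,J_1,\dots,J_l$. Thus, as long as $\ell^k=\ell(U^k)$ satisfies $|\ell^k|\le3$, we have $\|(U^k)^\circ\|\le3+2+1/2$ and

$$y^k\in\operatorname{argmin}G(\cdot,\ell^k),\qquad \ell^{k+1}=\ell^k+\tau b(y^k). \tag{2.3}$$

Moreover, $U^k\succ0$, $\mathrm{Tr}\,U^k=20m$ and $t_k=0$ for $k\ge1$.

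### 2.3 The model problem and its optimality conditions

Fix $\chi\in C^\infty(\mathbf R)$ such that $\chi(p)=O(|p|^5)$ as $p\to0$ and $\chi(p)\neq0$ for small $p\ne0$. The main case is $\chi(p)=p^{N+4}$. The *model problem* has the data (2.1) with $m=3$, $l=4$, $\bar\ell=(0,-1,-1,-1)$, $y=(s,d,r,p,a)$ and

$$b(y)=\Big(s+\chi(p),\ \frac{d^2+p^4}2,\ sd+\frac{r^2+p^2}2,\ \frac{a^2-p^2}2\Big),\qquad h=b_4^4-b_4^2+\frac{a^2p^2}2. \tag{2.4}$$

These functions meet the requirements of Section 2.2. Write $\ell=(\mu,\lambda,\omega,\alpha)$. On $\{s=0\}$ the Hessian in Lemma 1 is $\operatorname{diag}(\lambda,\omega,\omega-\alpha,\alpha)$. The regular multipliers are therefore the matrices $U\succ0$ of trace $60$ with

$$\mu=0,\qquad\lambda>0,\qquad\omega>\alpha>0. \tag{2.5}$$

Such matrices exist, for instance with $\ell=(0,1,2,1)$. Hence Assumptions (i)–(iv) hold.

In the rest of this section and in Section 3, $O(\cdot)$ and $o(\cdot)$ refer to $\tau\to\infty$ unless stated otherwise. They are uniform in the multipliers, the minimizers chosen and the iteration index.

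**Proposition 4** *Let $\tau$ be large and $|\ell|\le3$. Let $y$ minimize $G(\cdot,\ell)$, and write $\ell+\tau b(y)=(\mu_+,\lambda_+,\omega_+,\alpha_+)$.*

(a) *If $\lambda,\omega,\alpha\le-1/2$, then $\tau d^2\ge1/4$ and*
$$\mu_+=\lambda_+=\omega_+=0,\qquad \alpha_+=(2+o(1))|\alpha|/\tau .$$

(b) *If $\lambda,\omega\ge0$ and $\alpha>0$, then $a=r=0$, $\omega_+>0$ and $s=-\lambda_+d/\omega_+$. With $u=\tau p^2/2$ and $\Delta=\tau\lambda_+d^2/\omega_+\ge0$,*

$$\alpha_+=\alpha-u,\qquad\omega_+=\omega+u-\Delta,\qquad\tau\lambda_+=\tau\lambda+2u^2+\tfrac12\tau^2d^2, \tag{2.6}$$

$$\mu_+=-\omega_+d,\qquad(\tau\lambda_+-\omega_+^2)\,d=\omega_+(\mu+\tau\chi(p)). \tag{2.7}$$

*Furthermore,*

$$\omega_+=\alpha-u+p^2(1-2\lambda_++o(1))\qquad\text{if }p\ne0, \tag{2.8}$$

$$\Delta\le\frac{4\omega_+(\mu+\tau\chi(p))^2}{\tau\lambda_+}\qquad\text{if }\tau\lambda_+\ge2\omega_+^2. \tag{2.9}$$

**Proof.** As in Lemma 2, $\tau|b(y)|\le10$. Applying this bound to $b_2,b_1,b_3,b_4$ in turn gives

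$$s=O(\tau^{-1}),\qquad d,r,p,a=O(\tau^{-1/2}).$$

Put $\tilde\alpha=\alpha_+-2b_4+4b_4^3=\alpha+b_4(\tau-2+4b_4^2)$. The first order conditions are

$$\mu_++\omega_+d=0,\qquad\lambda_+d+\omega_+s=0,\qquad\omega_+r=0,\qquad a(\tilde\alpha+p^2)=0, \tag{2.10}$$

$$p\,(\omega_+-\tilde\alpha+a^2+2\lambda_+p^2)+\mu_+\chi'(p)=0. \tag{2.11}$$

At $r=0$ we have $\partial^2G/\partial r^2=\omega_+$. Together with (2.10), this shows that $\omega_+\ge0$ in all cases. We also have

$$ap=0\quad\text{whenever }\lambda_+\ge-1/4. \tag{2.12}$$

Indeed, if $ap\neq0$, then $\tilde\alpha=-p^2$, and (2.11) becomes $\omega_++a^2+p^2(1+2\lambda_++O(|p|))=0$. This is impossible for large $\tau$.

(a) The second order condition in $d$ is

$$0\le\lambda_++\tau d^2+\tau s^2=\lambda+\tfrac32\tau d^2+O(\tau^{-1}).$$

Hence $\tau d^2\ge1/4$, and $\lambda_+=-\omega_+s/d=O(\tau^{-1/2})$. If $a=0$, then $\partial^2G/\partial a^2=\tilde\alpha+p^2\le\alpha<0$. So $a\ne0$, and $p=0$ by (2.12).

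If $r=0$, then $\omega_+=\omega+\tau sd<0$. So $r\ne0$, and (2.10) gives first $\omega_+=0$ and then $\mu_+=\lambda_+=0$. Finally $\tilde\alpha=0$, which yields $b_4=(1+o(1))|\alpha|/\tau$ and $\alpha_+=2b_4-4b_4^3$.

(b) Here $\lambda_+\ge\tau d^2/2\ge0$. If $a\neq0$, then $p=0$ by (2.12), so $\tilde\alpha>0$, contrary to (2.10). Thus $a=0$.

Suppose that $\omega_+=0$. Then $\lambda_+d=0$, so $d=0$ and $0=\omega+\tau(r^2+p^2)/2$. It follows that $p=0$ and $\partial^2G/\partial p^2=\omega_+-\alpha<0$, a contradiction. Hence $\omega_+>0$, and (2.10) gives $r=0$ and $s=-\lambda_+d/\omega_+$.

Substitution into $\ell+\tau b(y)$ now yields (2.6) and (2.7). Dividing (2.11) by $p$ yields (2.8). For (2.9), use $\tau\lambda_+-\omega_+^2\ge\tau\lambda_+/2$ in (2.7). □

## 3 The augmented Lagrangian algorithm and its rate for large $\tau$

We consider the algorithm of [13], allowing any symmetric initial matrix.

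**Algorithm**

Step 0. Fix $\tau>0$ and $U^0\in\mathcal S^m$. Let $k=0$.

Step 1. Let $x^k$ be any minimizer of $F(\cdot,U^k,\tau)$ over $\mathbf R^n$.

Step 2. Let $U^{k+1}=[U^k-\tau C(x^k)]_+$, increase $k$ by one and return to Step 1.

The stopping test $U^kC(x^k)=0$ of [13] is omitted. When $U^0\succ0$ it is never met in our examples, since $U^k\succ0$ and $C(x^k)\neq0$ for all $k$.

**Theorem 5** *For the model problem there are $\tau_0,c>0$ such that the following statements hold for all $\tau\ge\tau_0$, all $U^0\in\Omega(1/2)$ and all choices in Step 1.*

(a) *$(x^k,U^k)$ converges to $(x^*,\bar U)$, where $\bar U$ is a regular multiplier and $\nabla^2_{xx}F(x^*,\bar U,\tau)\succ0$.*

(b) *There is $q\in(0,1)$ such that*
$$\lim_{k\to\infty}\frac{|x^{k+1}-x^*|}{|x^k-x^*|}=\lim_{k\to\infty}\frac{\|U^{k+1}-\bar U\|}{\|U^k-\bar U\|}=q.$$
*If $p_1$ is the $p$-coordinate of $x^1$ and $\alpha_0=\ell_4(U^0)\in(-3/2,-1/2)$, then*
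$$1-q=(2\sqrt2+o(1))\frac{|\chi(p_1)|}{p_1^4},\qquad \tau^2p_1^2=(2+o(1))|\alpha_0|. \tag{3.1}$$

(c) *$|x^k-x^*|\ge c\,\tau^{-2}(1-q)\,q^k$ for all $k\ge0$.*

The threshold of a regular multiplier of this problem is $\omega^2/\lambda$. The first iteration resets $(\mu,\lambda,\omega)$ to zero. The second places the multiplier very near the parabola $\tau\lambda=2\omega^2$, and the later iterations are too short to move it away.

**Proof.** Write $\ell^k=(\mu_k,\lambda_k,\omega_k,\alpha_k)$. The estimates below keep $|\ell^k|\le3$, so (2.3) applies at every iteration.

*Iteration $k=0$.* Proposition 4(a) gives $\ell^1=(0,0,0,\alpha_1)$ with $\alpha_1=(2+o(1))|\alpha_0|/\tau$.

*Iteration $k=1$.* By Proposition 4(b), $0<\omega_2=u-\Delta\le u$. Hence $p=p_1\ne0$ and $\tau\lambda_2\ge2u^2\ge2\omega_2^2$. Put

$$\delta=\frac{4|\chi(p)|}{p^4}=\frac{\tau^2|\chi(p)|}{u^2},$$

so that $0<\delta=o(1)$. From (2.9) and (2.7) we get $\Delta\le2\delta^2u^3/\tau^2$ and $|d|\le\delta u/\tau$. Since $u=O(1)$, substituting these bounds into (2.6) and then (2.7) gives

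$$\omega_2=u(1+O(\delta^2)),\qquad\tau\lambda_2=2u^2(1+O(\delta^2)),\qquad|d|=\frac{\delta u}{\tau}(1+O(\delta^2)).$$

Now (2.8) gives $2u=(1+o(1))\alpha_1$. This proves the second relation in (3.1) and shows that $\lambda_2=o(1)$. Using (2.8) again, we find

$$\omega_2,\ \alpha_2=(1+o(1))\frac{|\alpha_0|}\tau,\qquad\omega_2-\alpha_2=(2+o(1))\frac{|\alpha_0|}{\tau^2}. \tag{3.2}$$

For $k\ge2$ define

$$\beta_k=\frac{\tau\lambda_k}{\omega_k^2}-2,\qquad D_k=\frac{\tau|\mu_k|}{\omega_2^2},\qquad\Gamma_k=\frac12\sum_{j=3}^kD_j^2 .$$

We have shown that $0\le\beta_2=O(\delta^2)$ and $D_2=(1+o(1))\delta$.

*Iterations $k\ge2$.* We prove by induction that

$$\alpha_k=\alpha_2,\qquad\beta_k\ge0,\qquad\omega_k>0,\qquad\omega_k-\alpha_k>4\mu_k^2/\omega_k. \tag{3.3}$$

For $k=2$ this follows from (3.2), because $\mu_2^2/\omega_2=O(\tau^{-5})$. Assume (3.3) up to the index $k$, and drop that index for the moment.

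Suppose that $p\ne0$. Then (2.8) gives $\omega_+\le\alpha<\omega$, and (2.6) gives $\tau\lambda_+\ge2(\omega^2+u^2)$. By (2.6) and (2.9),

$$\omega-\alpha+u\le\Delta\le\frac{4\omega(\mu^2+\tau^2\chi(p)^2)}{\omega^2+u^2}\le\frac{4\mu^2}\omega+\frac{2\tau^2\chi(p)^2}{u}\le\frac{4\mu^2}\omega+u .$$

The last step uses $2\tau^2\chi(p)^2/u^2=8\chi(p)^2/p^4=o(1)$. This contradicts (3.3).

Thus $p=0$. Consequently $\alpha_{k+1}=\alpha_k$, $\omega_{k+1}\le\omega_k$ and $\beta_{k+1}\ge\beta_k$. Relations (2.6), (2.7) and (2.9), applied at the indices $2,\dots,k$, give

$$D_k=(1+\beta_{k+1})D_{k+1},\qquad 2+\beta_{k+1}=\frac{\omega_2^2}{\omega_{k+1}^2}\Big(2+\beta_2+\frac12\sum_{j=3}^{k+1}\frac{\omega_2^2}{\omega_j^2}D_j^2\Big), \tag{3.4}$$

$$0\le\omega_k-\omega_{k+1}\le2\mu_k^2/\omega_k. \tag{3.5}$$

In particular $\beta_{k+1}\ge\Gamma_{k+1}$, and therefore

$$D_k^2-D_{k+1}^2\ge2\Gamma_{k+1}D_{k+1}^2=4\Gamma_{k+1}(\Gamma_{k+1}-\Gamma_k)\ge2(\Gamma_{k+1}^2-\Gamma_k^2).$$

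Summation yields $\Gamma_{k+1}\le D_2/\sqrt2$. Hence

$$\sum_{j=2}^{k+1}\mu_j^2=\frac{\omega_2^4}{\tau^2}(D_2^2+2\Gamma_{k+1})=O(\delta\tau^{-6}).$$

Since $\omega_j>\alpha_2$ for $2\le j\le k$, (3.5) gives

$$\omega_2-\omega_{k+1}=O(\delta\tau^{-5}), \tag{3.6}$$

and then $\mu_{k+1}^2/\omega_{k+1}=O(\tau^{-5})$. The constants do not depend on $k$. Both quantities are negligible compared with $\omega_2-\alpha_2$ in (3.2), so (3.3) holds at $k+1$.

*The limit.* By (3.4) and (3.6), $\beta_k=\Gamma_k+o(\delta)$ uniformly in $k$. The sequences $\beta_k$ and $\Gamma_k$ increase to finite limits, and $D_k\to0$. Thus

$$D_2^2=\sum_{j\ge3}(2\beta_j+\beta_j^2)D_j^2=\sum_{j\ge3}(4\Gamma_j+o(\delta))(\Gamma_j-\Gamma_{j-1})=2\Gamma_\infty^2+o(\delta^2),$$

where we used $\Gamma_j-\Gamma_{j-1}=O(\delta^2)$ and $\Gamma_\infty=O(\delta)$. It follows that

$$\beta_\infty=(1+o(1))\,\delta/\sqrt2>0 .$$

Set $q=1/(1+\beta_\infty)$. Then the first relation in (3.1) holds, and $|\mu_{k+1}/\mu_k|$ decreases to $q$. For $k\ge2$ the only nonzero coordinates of $x^k$ are

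$$d_k=-\mu_{k+1}/\omega_{k+1},\qquad s_k=-\lambda_{k+1}d_k/\omega_{k+1}.$$

So $x^k\to0$ with ratio $q$. For fixed $\tau$ and $k\to\infty$, (2.6) and (3.5) show that $\lambda_k$ and $\omega_k$ differ from their limits by $O(\mu_k^2)$. The multipliers therefore converge with ratio $q$ as well. This proves (b).

The limit satisfies (2.5), by (3.2) and (3.6). Near $x=0$ we have $F(x,\bar U,\tau)=3\tau t^2/2+G(y,\ell(\bar U))$. Its Hessian at $0$ is block diagonal with the blocks

$$3\tau,\qquad\begin{bmatrix}\tau&\omega_\infty\\ \omega_\infty&\lambda_\infty\end{bmatrix},\qquad\omega_\infty,\qquad\omega_\infty-\alpha_2,\qquad\alpha_2 .$$

These are positive definite because $\tau\lambda_\infty\ge2\omega_\infty^2$. This proves (a).

For $k\ge1$ we have $|d_k|\ge q^{k-1}|\mu_2|/\omega_2=q^{k-1}D_2\omega_2/\tau$. For $k=0$ we have $\tau d_0^2\ge1/4$. These bounds give (c). □

**Corollary 6** *Let $U^0\in\Omega(1/2)$ in the model problem.*

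(a) *If $\chi(p)=p^{N+4}$ for an integer $N\ge1$, then the data are polynomials and*
$$q=1-\big(2\sqrt2\,(2|\alpha_0|)^{N/2}+o(1)\big)\,\tau^{-N}.$$

(b) *For the problem in (a), let $K(\epsilon,\tau)$ be the first $k$ with $|x^k-x^*|\le\epsilon$. Then $K(\epsilon,\tau_0)=O(\log(1/\epsilon))$ as $\epsilon\to0$. On the other hand, there are $c_1,c_2>0$ such that, for small $\epsilon$,*
$$K\big(\epsilon,\ c_1\epsilon^{-1/(N+2)}\big)\ge c_2\,\epsilon^{-N/(N+2)} .$$

(c) *For every nonincreasing $g:(0,\infty)\to(0,\infty)$ there is a choice of $\chi\in C^\infty$ for which $1-g(\tau)\le q<1$ for all large $\tau$.*

**Proof.** Part (a) is (3.1). The first estimate in (b) follows from Theorem 5(b). By (a) and Theorem 5(c), there is $c'>0$ such that $|x^k-x^*|\ge c'\tau^{-N-2}$ for all $k\le c'\tau^N$. Choosing $\tau$ so that $c'\tau^{-N-2}=2\epsilon$ gives the second estimate.

For (c), choose a smooth $\chi$ with $0<\chi(p)\le p^6g(2/|p|)$ for $0<|p|\le1$. A sum of bump functions on overlapping dyadic intervals, with sufficiently small positive coefficients, has this property. By (3.1), $\tau|p_1|\le2$ for large $\tau$, and so $1-q\le3p_1^2g(\tau)\le g(\tau)$. □

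**Remark 7** Multiplying $f$, $U^0$ and $\tau$ by a common positive factor leaves the primal iterates unchanged. Hence the set of initial multipliers can be made to contain any prescribed bounded set. The data in (2.4) are chosen specially, and we do not claim that the behavior persists under their perturbation. The limits $\bar U$ are regular for every $\tau\ge\tau_0$, but they approach the boundary of the set (2.5) as $\tau\to\infty$.

## 4 Sublinear convergence and the smoothness of the data

In Theorem 5 the ratio is close to one but less than one. We now determine how much smoothness is needed to exclude sublinear convergence to a regular multiplier.

Let $0<\nu\le1$. Choose $\psi\in C^\infty(\mathbf R)$ with $|\psi|\le1$ and $\psi(d)=d$ for $|d|\le1/2$. Consider (2.1) with $m=l=2$, $\bar\ell=(0,-1)$, $y=(s,d)$ and

$$b(y)=(s,\ d^2/2),\qquad h(y)=s\psi(d)+\frac2{2+\nu}|d|^{2+\nu}. \tag{4.1}$$

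The second derivatives are locally Hölder continuous with exponent $\nu$. Write $\ell=(\mu,\lambda)$. By Lemma 1, a matrix $U\succ0$ of trace $40$ is a regular multiplier when $\mu=0$ and $\lambda>0$. So Assumptions (i)–(iv) hold.

**Theorem 8** *For the problem given by (4.1), let $\tau$ be sufficiently large and $U^0\in\Omega(2^{-1/\nu})$. Then the algorithm converges to $(x^*,\bar U)$, where $\bar U$ is the regular multiplier with $\ell(\bar U)=(0,2/\tau)$, and $\nabla^2_{xx}F(x^*,\bar U,\tau)\succ0$. There is $c>0$, depending on the run, such that for all $k\ge1$,*

$$\|U^k-\bar U\|\ge c\,k^{-\nu/(2-\nu)},\qquad\sum_{j\ge k}|x^j-x^*|^2\ge c\,k^{-\nu/(2-\nu)} .$$

**Proof.** As long as $|\ell^k|\le3$, we have (2.3) and $\tau d_k^2\le20$. The first order conditions give $\mu_{k+1}=-d_k$ and $(\tau\lambda_{k+1}-1+2\tau|d_k|^\nu)d_k=\mu_k$. In terms of $u_k=|\mu_k|$ and $\beta_k=\tau\lambda_k-2$,

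$$\beta_{k+1}=\beta_k+\tfrac12\tau^2u_{k+1}^2,\qquad|1+\beta_{k+1}+2\tau u_{k+1}^\nu|\,u_{k+1}=u_k. \tag{4.2}$$

We have $u_1>0$, because $\partial^2G/\partial d^2=\lambda_0<0$ at $d=0$. By (4.2), all later $u_k$ are positive too. We claim that

$$\beta_k+\tau u_k^\nu\le0. \tag{4.3}$$

This also keeps $|\ell^k|\le3$, since it implies $\lambda_0\le\lambda_k\le2/\tau$.

The claim holds for $k=0$ because $u_0^\nu<1/2<-\lambda_0$. Suppose that it holds at $k$ and fails at $k+1$. Put $u=u_{k+1}$ and $\kappa=\tau u^\nu$. Then (4.2) gives $u_k\ge(1+\kappa)u$, and by concavity

$$\tau u_k^\nu-\kappa\ge\kappa\big((1+\kappa)^\nu-1\big)\ge\nu\kappa^2(1+\kappa)^{\nu-1}=\nu\tau^2u^2\big[u^2(1+\kappa)\big]^{\nu-1}.$$

Since $\tau u^2\le20$, the bracket tends to zero uniformly as $\tau\to\infty$. For large $\tau$ the right side is therefore at least $\tau^2u^2/2$. Hence $\beta_{k+1}+\kappa\le\beta_k+\tau u_k^\nu\le0$, a contradiction. This proves (4.3).

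It follows that $\beta_k$ increases to some $\beta_\infty\le0$, that $u_k\to0$, and that $x^k\to0$. Passing to the limit in (2.3), we see that $0$ minimizes $G(\cdot,(0,\lambda_\infty))$. Therefore

$$\begin{bmatrix}\tau&1\\1&\lambda_\infty\end{bmatrix}\succeq0,$$

which means that $\beta_\infty\ge-1$. If $\beta_\infty<0$, then (4.2) would give $u_{k+1}>u_k>0$ for all large $k$. So $\beta_\infty=0$ and $\lambda_\infty=2/\tau$. The displayed matrix is then positive definite, and hence so is $\nabla^2_{xx}F(x^*,\bar U,\tau)$.

Put $e_k=-\beta_k>0$ and $\sigma=2/\nu-1$. By (4.2) and (4.3), $e_k-e_{k+1}\le c_\tau e_{k+1}^{\sigma+1}$ for a constant $c_\tau$. Thus $e_{k+1}^{-\sigma}-e_k^{-\sigma}\le\sigma c_\tau$, and $e_k\ge c'k^{-1/\sigma}$. Both estimates follow, since $\lambda_\infty-\lambda_k=e_k/\tau$ and $\sum_{j\ge k}d_j^2=2e_k/\tau^2$. □

The case $\nu=1$ gives sublinear convergence with locally Lipschitz second derivatives. To show that a continuous third derivative excludes it, we return to the general problem (1.1) and use squared slack variables. Put

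$$Z^*=C(x^*)^{1/2},\qquad z=(x-x^*,Z-Z^*)\in\mathbf R^n\times\mathcal S^m,\qquad c(z)=C(x)-Z^2,\qquad A=\nabla c(0).$$

The next lemma is a known property of this reformulation; compare [10].

**Lemma 9** *If $U$ is a regular multiplier, then $f-U\bullet c$ has zero gradient at $z=0$, and its Hessian there is positive definite on $\ker A$.*

**Proof.** Since $UZ^*=0$, the function equals $L(x,U)+U\bullet(Z-Z^*)^2$. Its gradient at $0$ vanishes, and its Hessian form at $(v,Y)$ is $v^T\nabla^2_{xx}L(x^*,U)v+2U\bullet Y^2$.

If $(v,Y)\in\ker A$, then $\nabla C(x^*)v=Z^*Y+YZ^*$, so $v\in\mathcal C(x^*)$. For $v\neq0$ the form is positive by (iv). For $v=0$, the equation $Z^*Y+YZ^*=0$ implies that the range of $Y$ lies in $\ker Z^*$. On that space $U$ is positive definite by (iii), so the form is positive unless $Y=0$. □

**Theorem 10** *Let $f$ and $C$ be of class $C^3$ near $x^*$, and let Assumptions (i)–(iv) hold. There is $\tau_1$ such that, for $\tau\ge\tau_1$, every sequence of the algorithm that converges to a pair $(x^*,\bar U)$ with $\bar U$ regular converges R-linearly. The number $\tau_1$ does not depend on $\bar U$.*

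**Proof.** By Lemma 9 and [1, Lemma 1.25], there is $\tau_1$ such that

$$f-U^*\bullet c+\frac\tau4\|c\|^2\quad\text{has a positive definite Hessian at }0\text{ for }\tau\ge\tau_1. \tag{4.4}$$

Fix such a $\tau$ and a convergent sequence. In this proof $O(\cdot)$ and $o(\cdot)$ refer to $k\to\infty$, and we discard finitely many initial terms when necessary.

*Normalization.* The value $F(x,U,\tau)$ is the minimum over $Z$ of $f-U\bullet c+\frac\tau2\|c\|^2$. It is attained at $Z=[C(x)-U/\tau]_+^{1/2}$, where $U-\tau c=[U-\tau C(x)]_+$. This associates with the iterates a sequence $z^k\to0$. Put

$$\hat c=\sqrt\tau\,c,\qquad W^k=(\bar U-U^k)/\sqrt\tau,\qquad\varphi=f-f(x^*)-\bar U\bullet c+\tfrac12\|\hat c\|^2 .$$

Then $z^k$ minimizes $\varphi+W^k\bullet\hat c$, and $W^{k+1}=W^k+\hat c(z^k)$.

In the limit $0$ minimizes $\varphi$, so $\nabla^2\varphi(0)\succeq0$. By Lemma 9 this Hessian is positive definite on $\ker A$. We diagonalize it simultaneously with $A^TA$. This gives linear coordinates and an index set $\mathcal I$ such that $\nabla^2\varphi(0)=\operatorname{diag}(h_i)$, while the columns of $\nabla\hat c(0)$ are orthonormal for $i\in\mathcal I$ and zero otherwise. We have $h_i>0$ for $i\notin\mathcal I$.

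Extend these columns to an orthonormal basis of $\mathcal S^m$. Then replace $z_i$ by $\hat c_i(z)$ for $i\in\mathcal I$, which is a local $C^3$ change of variables with identity derivative at $0$. We obtain

$$\hat c(z)=(z_{\mathcal I},B(z)),\qquad B(z)=Q(z)+O(|z|^3),\qquad\varphi(z)=\tfrac12\sum_ih_iz_i^2+P(z)+o(|z|^3).$$

Here $Q$ and $P$ are homogeneous polynomials of degrees two and three, and the first derivatives have the corresponding expansions. Split $W^k=(M^k,w^k)$ accordingly, so that

$$M^{k+1}=M^k+z^k_{\mathcal I},\qquad w^{k+1}=w^k+B(z^k).$$

Let $\eta_k=|z^k|(|z^k|+|w^k|)$. Stationarity gives $z_i^k=O(\eta_k)$ for $i\notin\mathcal I$, and

$$h_iz_i^k+M_i^k=O(\eta_k),\qquad h_iM_i^{k+1}=(h_i-1)M_i^k+O(\eta_k)\qquad(i\in\mathcal I). \tag{4.5}$$

Solve the last recursion forward if $h_i>1/2$, and backward if $h_i<1/2$. For some $\kappa\in(0,1)$ this yields

$$M_i^k=O\Big(\kappa^k+\sum_j\kappa^{|k-j|}\eta_j\Big)\qquad(i\in\mathcal I,\ h_i\ne1/2). \tag{4.6}$$

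*Reduction to the coordinates with $h_i=1/2$.* Choose $\theta\in(\kappa^{1/3},1)$ and put

$$\rho_k=\max_j\theta^{|k-j|}|z^j|,\qquad\varepsilon_k=\rho_k(\rho_k+|w^k|).$$

Then $\rho_k\to0$ and $\theta\rho_k\le\rho_{k+1}\le\rho_k/\theta$. If $\rho_k/\theta^k$ is bounded, then $z^k$ and $W^k=-\sum_{j\ge k}\hat c(z^j)$ are $O(\theta^k)$, and the theorem holds. We therefore assume that $\rho_k/\theta^k\to\infty$ and seek a contradiction.

We have $|z^j|\le\theta^{-|k-j|}\rho_k$ and $|w^j|\le|w^k|+O(\theta^{-2|k-j|}\rho_k^2)$. Thus $\eta_j=O(\theta^{-3|k-j|}\varepsilon_k)$ and $\varepsilon_{k+1}=O(\varepsilon_k)$. Also $\kappa^k=O(\rho_k^2)$. So the right side of (4.6) is $O(\varepsilon_k)$, and the same is true of the corresponding $z_i^k=M_i^{k+1}-M_i^k$.

Let $\xi^k$ and $e^k$ be the blocks of $z^k$ and $M^k$ with $i\in\mathcal I$ and $h_i=1/2$. All other coordinates of $z^k$ are $O(\varepsilon_k)=o(\rho_k)$, and (4.5) gives

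$$\xi^k=-2e^k+O(\varepsilon_k),\qquad e^{k+1}=-e^k+O(\varepsilon_k). \tag{4.7}$$

Let $j=j(k)$ attain the maximum defining $\rho_k$. Our assumption implies that $j(k)\to\infty$. For $i$ between $j$ and $k$ we have $\rho_i=\theta^{|i-j|}|z^j|$. In particular $\rho_j=|z^j|$, so $|e^j|=(1/2+o(1))\rho_j$. Summing the second estimate in (4.7) between $j$ and $k$ gives $|e^k|=|e^j|+o(\rho_j)$. Hence

$$|e^k|\ge\rho_k/3\quad\text{for large }k. \tag{4.8}$$

*The drift of $w^k$.* By Lemma 9, $A^T(\bar U-U^*)=0$. So $(\bar U-U^*)/\sqrt\tau$ has the form $(0,w^*)$. Up to a constant, the function in (4.4) is $\varphi+\langle w^*,B\rangle-\|\hat c\|^2/4$. On the $\xi$-coordinates its quadratic part is $\langle w^*,Q(\xi)\rangle$, which is therefore positive definite. By (4.7) and (4.8), $\langle w^*,w^{k+1}-w^k\rangle$ is at least a positive constant times $\rho_k^2$ for large $k$. Consequently

$$\sum_{j\ge k}\rho_j^2=O(|w^k|). \tag{4.9}$$

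*A nearly conserved quantity.* Put $\mathcal E_k=|e^k|^2+2|w^k|^2$. Stationarity in $\xi$, expanded one order further, reads

$$\tfrac12\xi^k+e^k+\nabla_\xi\big[\langle w^k,Q\rangle+P\big](\xi^k)=o(\varepsilon_k).$$

Take the inner product with $2\xi^k$ and use $e^{k+1}=e^k+\xi^k$. This gives

$$|e^{k+1}|^2-|e^k|^2+4\langle w^k,Q(\xi^k)\rangle+6P(\xi^k)=o(\rho_k\varepsilon_k).$$

On the other hand,

$$2|w^{k+1}|^2-2|w^k|^2=4\langle w^k,Q(\xi^k)\rangle+o(\rho_k\varepsilon_k).$$

Thus $\mathcal E_{k+1}-\mathcal E_k=-6P(\xi^k)+o(\rho_k\varepsilon_k)$. Since $P$ is odd and $\xi^{k+1}=-\xi^k+O(\varepsilon_k)$, the cubic terms cancel over two steps. In view of (4.8),

$$\mathcal E_{k+2}-\mathcal E_k=o\big(\rho_k^2\sqrt{\mathcal E_k}\big).$$

Because $0<\mathcal E_k\to0$, there are arbitrarily large $k$ with $\mathcal E_k=\max_{j\ge k}\mathcal E_j$. For these $k$, sum the last estimate over $k,k+2,\dots$ and apply (4.9). We obtain

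$$\mathcal E_k=o\big(\sqrt{\mathcal E_k}\,|w^k|\big)=o(\mathcal E_k),$$

which is the required contradiction. □

## References

[1] Bertsekas, D.P., (1982) *Constrained Optimization and Lagrange Multiplier Methods*, Academic Press.

[2] Cohen, J.M., Kaur, S., Li, Y., Kolter, J.Z. and Talwalkar, A., (2021) *Gradient descent on neural networks typically occurs at the edge of stability*, International Conference on Learning Representations.

[3] Damian, A., Nichani, E. and Lee, J.D., (2023) *Self-stabilization: the implicit bias of gradient descent at the edge of stability*, International Conference on Learning Representations.

[4] Fernández, D. and Solodov, M.V., (2012) *Local convergence of exact and inexact augmented Lagrangian methods under the second-order sufficient optimality condition*, SIAM J. Optim., 22:384-407.

[5] Hang, N.T.V. and Sarabi, E., (2023) *Convergence of augmented Lagrangian methods for composite optimization problems*, arXiv:2307.15627.

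[6] Izmailov, A.F., (2011) *On the limiting properties of dual trajectories in the Lagrange multipliers method*, Comput. Math. Math. Phys., 51:1-20.

[7] Izmailov, A.F., Kurennoy, A.S. and Solodov, M.V., (2015) *Local convergence of the method of multipliers for variational and optimization problems under the noncriticality assumption*, Comput. Optim. Appl., 60:111-140.

[8] Izmailov, A.F. and Uskov, E.I., (2012) *On the influence of the critical Lagrange multipliers on the convergence rate of the multiplier method*, Comput. Math. Math. Phys., 52:1504-1519.

[9] Kanzow, C. and Steck, D., (2019) *Improved local convergence results for augmented Lagrangian methods in $C^2$-cone reducible constrained optimization*, Math. Program., 177:425-438.

[10] Lourenço, B.F., Fukuda, E.H. and Fukushima, M., (2018) *Optimality conditions for nonlinear semidefinite programming via squared slack variables*, Math. Program., 168:177-200.

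[11] MacDonald, L.E., Min, H., Palma, L., Tarmoun, S., Xu, Z. and Vidal, R., (2025) *Convergence rates for gradient descent on the edge of stability for overparametrised least squares*, arXiv:2510.17506.

[12] Sun, D., Sun, J. and Zhang, L., (2008) *The rate of convergence of the augmented Lagrangian method for nonlinear semidefinite programming*, Math. Program., 114:349-391.

[13] Sun, J., Zhang, L.W. and Wu, Y., *Some properties of the augmented Lagrangian in nonlinear semidefinite optimization*, preprint; published version in J. Optim. Theory Appl., 129:437-456 (2006). Numbering refers to the preprint.

[14] Wang, S. and Ding, C., (2021) *Local convergence analysis of augmented Lagrangian method for nonlinear semidefinite programming*, arXiv:2110.10594.
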